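# A Short Analysis of Combination Estimators for Multiple-Set Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Coordinated bottom-k sketches summarize a collection of sets by one small sample per set. Cohen and Kaplan gave two estimators for subpopulation weight that use more of the sampled keys than the sketch of the union does. They showed that both are unbiased, that the estimates for distinct keys are uncorrelated, and that on every subpopulation the variance is at most that of the union-sketch estimator.*

*We prove all of these statements by one short induction. Given a group of keys, we set their ranks to zero and select the key whose threshold is then largest. In the product of the group's adjusted weights, this key can be treated as if its threshold were constant. The argument is the same for all three estimators, and it needs no formula for a conditional threshold and no case analysis on set memberships. It also shows that the product of the adjusted weights of up to k distinct keys is unbiased.*

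## 1. Introduction

Suppose that a dataset consists of overlapping *sets* of weighted *keys*, such as the addresses seen by a router in different hours, or the goods bought by different customers. A *weight query* asks for the total weight of a *subpopulation*, for example the addresses seen in at least two of five given hours. To answer such queries approximately, one gives every key a random rank and keeps the $k$ least-ranked keys of each set [1, 2].

From these sketches one can recover the $k$ least-ranked keys of a union of sets and apply a single-set estimator to them. Cohen and Kaplan [5] obtained better estimators from two larger samples, the *short* and the *long combination of sketches* (SCS and LCS). Their main result [5, Lemmas 4.1–4.5] is that the corresponding adjusted weights are unbiased and uncorrelated, and that for every subpopulation $J$,

$$\mathrm{VAR}[a^{(\mathrm{LCS})}(J)]\le \mathrm{VAR}[a^{(\mathrm{SCS})}(J)]\le \mathrm{VAR}[a^{(\mathrm{union})}(J)].$$

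Their proof has four conditioning arguments, one for single keys and one for pairs in each combination, and it takes the properties of the union-sketch from earlier work. Each argument has its own expressions for the conditional thresholds. The hardest step is the LCS covariance, which classifies the sets by the keys they contain, defines three auxiliary thresholds, and splits on their order. Later frameworks [7, 10] treat the SCS through the principle that the ranks of sampled keys do not affect the threshold. This principle fails for the LCS, where the rank of one sampled key can be the threshold of another.

**Our contributions.** We replace the four arguments, and the analysis of the union-sketch, by one induction (Lemma 4.1). The new step is the choice of the key to remove, which gives the pointwise identity (4). The only structural fact behind this identity is that order statistics commute with the map $x\mapsto\max\{x,m\}$.

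Sections 2 and 3 give the definitions and this fact. Section 4 proves the result for arbitrary weights, sets and subpopulations, without relying on any cited theorem. Section 5 treats boundary cases, and Section 6 credits the ideas we use. The selectivity and maximum likelihood estimators of [5] are separate results, which we do not discuss.

## 2. Preliminaries

Let $\mathcal S$ be a finite collection of finite sets and let $U=\bigcup_{A\in\mathcal S}A$. Each key $i\in U$ has a weight $w(i)>0$. (Keys of weight zero contribute nothing and are dropped.)

**Ranks.** The ranks $r(i)\in(0,\infty)$ are independent, and the distribution of $r(i)$ depends on $w(i)$. We write $p_i(t)=\Pr[r(i)<t]$ and assume that $p_i(t)>0$ for all $t>0$. The standard examples are exponential ranks, $p_i(t)=1-e^{-w(i)t}$, and priority ranks, $p_i(t)=\min\{1,w(i)t\}$. A positivity assumption is implicit in [5] as well (see Section 5).

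**Sketches.** Let $r_{k+1}(A)$ be the $(k+1)$st smallest rank in $A$, counted with multiplicity, or $\infty$ if $|A|\le k$. The *bottom-$k$ sketch* of $A$ stores $r_{k+1}(A)$ and the keys of $A$ of smaller rank, with their ranks and weights. All sets use the same ranks.

**Adjusted weights.** For a threshold $t\in(0,\infty]$, the Horvitz–Thompson adjusted weight [9] of key $i$ is

$$a_t(i)=\begin{cases}w(i)/p_i(t)&\text{if } r(i)<t,\\ 0&\text{otherwise.}\end{cases}$$

When $t$ is a constant,

$$\mathrm E[a_t(i)]=w(i),\qquad \mathrm E[a_t(i)^2]=w(i)^2/p_i(t).\tag{1}$$

## 3. Combinations of bottom-k sketches

Each combination $C\in\{\mathrm{union},\mathrm{SCS},\mathrm{LCS}\}$ gives key $i$ a threshold $\tau_i^{(C)}(r)$ that depends on the vector $r$ of ranks:

$$\tau_i^{(\mathrm{union})}=r_{k+1}(U),\qquad
\tau_i^{(\mathrm{SCS})}=\min_{A\in\mathcal S}r_{k+1}(A),\qquad
\tau_i^{(\mathrm{LCS})}=\max_{A\in\mathcal S:\,i\in A}r_{k+1}(A).\tag{2}$$

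The *rank conditioning* (RC) adjusted weight $a^{(C)}(i)$ is $a_t(i)$ evaluated at $t=\tau_i^{(C)}(r)$. The estimate for $J\subseteq U$ is $a^{(C)}(J)=\sum_{i\in J}a^{(C)}(i)$. We omit $C$ from statements that apply to all three combinations.

These are the estimators of [5]. There, the LCS maximum runs only over the sets whose *sketch* contains $i$. This gives the same adjusted weight, because every other set $A$ containing $i$ has $r_{k+1}(A)\le r(i)$.

The formulas (2) make sense for every vector of nonnegative ranks. For every such vector,

$$\tau_i^{(\mathrm{union})}\le\tau_i^{(\mathrm{SCS})}\le\tau_i^{(\mathrm{LCS})},\tag{3}$$

since each $A\in\mathcal S$ is a subset of $U$ and some $A\in\mathcal S$ contains $i$.

Changing small ranks cannot move a large threshold:

LEMMA 3.1. *Suppose that two rank vectors $r$ and $r'$ differ only on keys whose rank is at most $m$ in both. If one of $\tau_i(r)$ and $\tau_i(r')$ exceeds $m$, then they are equal.*

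PROOF. Applying $x\mapsto\max\{x,m\}$ to all entries turns $r$ and $r'$ into the same vector. This map is nondecreasing and fixes $\infty$, so it commutes with the order statistics, minima and maxima in (2). Hence $\max\{\tau_i(r),m\}=\max\{\tau_i(r'),m\}$. □

## 4. Combination RC estimators

For $K\subseteq U$, let $r^K$ be the vector $r$ with the ranks of the keys in $K$ replaced by $0$.

LEMMA 4.1. *Let $K\subseteq U$ with $|K|\le k$. For any fixed positive ranks of the keys outside $K$,*

$$\mathrm E\Big[\prod_{i\in K}a(i)\Big]=\prod_{i\in K}w(i).$$

PROOF. We use induction on $|K|$, the empty set being trivial. The values $t_i=\tau_i(r^K)$ depend only on the fixed ranks. They are positive, because $r^K$ has at most $k$ zero entries. Choose $j\in K$ with the largest $t_j$. We claim that, whatever the ranks in $K$ are,

$$\prod_{i\in K}a(i)\;=\;a_{t_j}(j)\prod_{i\in K\setminus\{j\}}a(i).\tag{4}$$

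Let $h$ be a key of largest rank in $K$, and let $m=r(h)$. If either side of (4) is nonzero, then so is its factor for $h$, which means that $\tau_h(r)>m$ or $t_h>m$. Lemma 3.1, applied to $r$ and $r^K$, gives $t_h>m$. Hence $t_j>m$, and the same lemma gives $\tau_j(r)=t_j$. This proves (4).

Now fix $r(j)$ as well. The factor $a_{t_j}(j)$ is then constant, and by induction the remaining product in (4) has expectation $\prod_{i\in K\setminus\{j\}}w(i)$. By (1), averaging over $r(j)$ supplies the factor $w(j)$. □

The result of Cohen and Kaplan follows.

THEOREM 4.2. *Let $k\ge2$. For each of the three combinations, $\mathrm E[a(i)]=w(i)$ for all $i\in U$, and $\mathrm{COV}[a(i),a(j)]=0$ for all $i\ne j$. Moreover, for every $J\subseteq U$,*

$$\mathrm{VAR}[a^{(\mathrm{LCS})}(J)]\le \mathrm{VAR}[a^{(\mathrm{SCS})}(J)]\le \mathrm{VAR}[a^{(\mathrm{union})}(J)].$$

PROOF. The first two claims are Lemma 4.1 with $|K|=1$ and $|K|=2$. For $K=\{i\}$, identity (4) reads $a(i)=a_{t_i}(i)$, where $t_i=\tau_i(r^{\{i\}})$ is independent of $r(i)$. By (1) and the zero covariances,

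$$\mathrm{VAR}[a(J)]=\sum_{i\in J}w(i)^2\left(\mathrm E\left[\frac1{p_i(\tau_i(r^{\{i\}}))}\right]-1\right),\tag{5}$$

where the value $\infty$ is allowed. Each $p_i$ is nondecreasing, so (3) gives the two inequalities term by term. □

**An example.** The choice of $j$ in Lemma 4.1 matters. Consider the LCS with $k=2$, the sets $A=\{i,j,x,y\}$ and $B=\{j,x,z\}$, and $K=\{i,j\}$.

| vector | $x$ | $i$ | $j$ | $z$ | $y$ | $\tau_i$ | $\tau_j$ |
|---|---|---|---|---|---|---|---|
| $r$ | 1 | 2 | 3 | 4 | 5 | 3 | 4 |
| $r^K$ | 1 | 0 | 0 | 4 | 5 | 1 | 4 |

Both $i$ and $j$ are sampled. The threshold of $i$ is the rank of $j$, so it cannot be treated as a constant. The threshold of $j$ can, and the induction needs only one such key.

The example also shows a slip in the case analysis of [5, Lemma 4.4]. In the notation used there, $(r^{-i},r^{-j},r^{-i,j})=(1,4,5)$. For this ordering the proof asserts that the two keys are sampled together only if $r(i)<r^{-i}$, which fails here. The conclusion of that lemma is unaffected.

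## 5. Boundary cases

Theorem 4.2 does not depend on this section, which shows that its hypotheses lose nothing from the result in [5].

**Sketches of size one.** For $k=1$, Lemma 4.1 still gives unbiasedness. The covariance claim is false: a single set with two keys has $a(i)a(j)=0$. The variance inequalities remain true, as we now show.

The proof of Lemma 4.1 works for a pair $K=\{i,j\}$ unless $t_i=t_j=0$. Call such a pair *degenerate* for the combination. This property does not depend on the values of the other, positive, ranks. If $J$ has no degenerate pair for $C$, then by (3) it has none for a combination with larger thresholds, and (5) compares the two as before. It therefore suffices to show that a degenerate pair in $J$ makes $\mathrm{VAR}[a^{(C)}(J)]$ infinite.

For a degenerate pair, Lemma 3.1 applied to $r^{\{i\}}$ and $r^{\{i,j\}}$ gives $\tau_i(r^{\{i\}})\le r(j)$. The same holds with $i$ and $j$ exchanged. Thus

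$$\frac{\mathrm E[a(i)^2]}{w(i)^2}+\frac{\mathrm E[a(j)^2]}{w(j)^2}\ \ge\ \mathrm E\left[\frac1{p_i(r(j))}+\frac1{p_j(r(i))}\right].$$

For every $\varepsilon>0$, the event $\min\{r(i),r(j)\}<\varepsilon$ contributes at least $p_j(\varepsilon)/p_i(\varepsilon)+p_i(\varepsilon)/p_j(\varepsilon)\ge2$ to the right side. The probability of this event tends to $0$ with $\varepsilon$, so the right side is infinite. Adjusted weights are nonnegative and have finite means, so $\mathrm{VAR}[a^{(C)}(J)]=\infty$.

**Other rank distributions.** The proof of Theorem 4.2 needs only that $p_j(t_j)>0$ almost surely, for the key $j$ chosen when $1\le|K|\le2$. This condition is also necessary. Without any positivity assumption, the induction gives Lemma 4.1 with "$\le$", and by (4) the conditional expectation is $0$ whenever $p_j(t_j)=0$. If this happens with positive probability, then unbiasedness or zero covariance fails. The proof thus covers all rank distributions for which the theorem is true.

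## 6. Related work

**Single sketches.** Conditioning on the ranks of the other keys was used by Duffield, Lund and Thorup [8] for priority sampling, and by Cohen and Kaplan [4] for general ranks. These works establish zero covariances and unbiased products for one sketch. Daliri et al. [6] give a short proof of the variance bound for priority sampling, using the same conditioning for the covariances.

**Multiple-set aggregates.** The combinations, the estimators and Theorem 4.2 are due to Cohen and Kaplan [5]. Our last step, which compares variances key by key, is also theirs. Dasgupta, Lang, Rhodes and Thaler [7] reprove and generalize the SCS result for unweighted keys, in a framework with one threshold common to all keys. Their *1-Goodness* condition is essentially the case $|K|=1$ of (4).

**Adaptive thresholds.** The closest work is that of Ting [10]. Moving the ranks in $K$ to their least possible value is his *threshold recalibration*. He calls thresholds *substitutable* if this leaves the thresholds of all keys in $K$ unchanged whenever those keys are all sampled. He proves this property for a common threshold given by a stopping rule on decreasing ranks, a condition close to Lemma 3.1. His composition results preserve substitutability under minima, and its one-key version under maxima. These ideas account for the SCS and for the unbiasedness of the LCS. The example in Section 4 shows that LCS thresholds are not substitutable for pairs.

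Ting also obtains unbiased products by integrating out one key at a time, under the hypothesis that a suitable ordering of the keys exists. In streams, and in Cohen's historic inverse probability estimators [3], an ordering comes with the data. An arbitrary collection of sets comes with none. Our addition is that a key of largest recalibrated threshold can always be removed, which lets one induction cover all three combinations.

## 7. Conclusion

Unbiasedness, zero covariances and the variance ordering of the combination estimators all follow from identity (4). The proof of this identity uses the thresholds only through Lemma 3.1, which holds for any expression built from ranks and constants by minima and maxima. In particular, Lemma 4.1 also applies to sketches of unequal sizes, with $k$ the smallest size.

## References

[1] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

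[2] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55:441–453, 1997.

[3] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[4] E. Cohen and H. Kaplan. Tighter estimation using bottom-k sketches. *PVLDB*, 1(1):213–224, 2008. See also arXiv:0802.3448.

[5] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.

[6] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

[7] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455, 2015.

[8] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[9] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

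[10] D. Ting. Adaptive threshold sampling. In *SIGMOD*, 2022. arXiv:1708.04970.
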